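# Linear Distance for Punctured Quasi-Cyclic Protograph Codes with Few Transmitted Columns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Butler and Siegel extended the permanent bound on the minimum distance of quasi-cyclic (QC) codes to punctured protographs. Fix the number $T$ of transmitted block columns and a positive design rate, and let $N$ be the circulant size. Without puncturing, linear distance requires $N^{\Omega(1)}$ protograph edges. With puncturing, their bound requires only $\Omega(\log N)$. We show that an exponential saving does occur. For every $T\ge3$, every rate $\kappa/T$ with $1\le\kappa\le T-2$, and infinitely many $N$, one cyclic expansion of a protograph with $O(\log^9N)$ edges and degrees at most three gives linear distance, with puncturing that preserves the dimension. If puncturing may lose $o(N)$ dimensions, then $O(\log N/\log W)$ punctured columns suffice at check degree $W$, for suitable $N$ and $W$ at least polylogarithmic in $N$. This matches the permanent bound up to multiplicative and additive constants.**

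## I. Introduction

Low-density parity-check (LDPC) codes are often built by expanding a small protograph with circulant matrices. The resulting quasi-cyclic (QC) structure simplifies hardware, but it limits the minimum distance. MacKay and Davey [1] and Smarandache and Vontobel [2] gave upper bounds that depend only on the protograph, however large the circulants are.

Many successful protographs, including the deep-space family AR4JA, contain variables that are not transmitted. Butler and Siegel [3], [4] extended the bound of [2] to this case. In their bound a punctured column adds nothing to the block length, yet it enlarges the permanents. The bound therefore leaves open whether a few transmitted blocks, tied together by a small punctured protograph, can have distance proportional to the block length.

Earlier existence results cover other regimes. Kasai [5] showed that the bound of [1] is attained by the all-ones protomatrix for large circulant size $N$, where the distance is a constant. Panteleev and Kalachev [6] obtained QC LDPC codes with linear distance, using on the order of $\log N$ transmitted columns. Good QC codes with a bounded number of columns are classical [7], [8], but these use dense circulants, so their protographs have on the order of $N$ edges.

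In this paper we obtain linear distance with as few as three transmitted columns and polylogarithmically many edges. We also determine the order of the number of punctured columns needed at a given check degree. We know of no earlier good binary QC codes of bounded index with a protograph of polylogarithmic size.

The construction concatenates a code from an elliptic curve with a short binary QC code. Concatenation along coprime factors of the length is an old idea [9]. The group-algebra structure of the outer code is treated by Couveignes and Gasnier [10]. Elliptic curves with a subgroup of smooth order underlie the fast algorithms of [11], [12], whose multipliers vary with position and so do not give circulant checks. The new step here is Lemma 2, which writes the circulants of the outer code in terms of small determinants with sparse circulant entries.

## II. Punctured Protographs & the Permanent Bound

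Let $R_N=\mathbb F_2[x]/\langle x^N-1\rangle$. A matrix $\mathbf H\in R_N^{J\times L}$ defines the QC code $\mathcal C=\ker\mathbf H$. Its protomatrix $\mathbf A=\mathrm{wt}(\mathbf H)$ records the number of terms in each entry. The protograph has $E$ edges, the sum of all entries of $\mathbf A$. Its check degrees are the row sums, and $W\ge1$ denotes an upper bound on them.

Puncturing a set $\mathcal P$ of $P$ columns leaves $T=L-P$ transmitted columns and a code $\mathcal C'$ of length $TN$. We put $\kappa=L-J$, so the design rate is $\kappa/T$. The *loss* of the puncturing is $\dim\mathcal C-\dim\mathcal C'$. A set appearing as a subscript selects columns. Logarithms are to base two, and $h_2$ is the binary entropy function, with inverse taken in $[0,1/2]$.

When the loss is zero, Theorem 1 of [3] states that

$$d_{\min}(\mathcal C')\le B\triangleq\min_{|\mathcal S|=J+1}{}^{\!*}\ \sum_{i\in\mathcal S\setminus\mathcal P}\operatorname{perm}(\mathbf A_{\mathcal S\setminus i}),\tag{1}$$

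where $\min^*$ ignores zero values. The same argument gives the following coarse form under a weaker assumption on the loss.

**Lemma 1.** *If $\kappa\ge1$ and the loss is less than $N$, then*

$$d_{\min}(\mathcal C')\le T\cdot\min\{W^{P+T-\kappa},\,3^{E/3}\}.\tag{2}$$

*Proof:* Lift $\mathbf H_{\mathcal P}$ to $\mathbb F_2[x]$, add zero rows if $P>J$, and let $s_1,\dots,s_P$ be the diagonal of its Smith form. The loss equals

$$\dim\ker\mathbf H_{\mathcal P}=\sum_i\deg\gcd(s_i,x^N-1).$$

This is less than $N$, so $x^N-1$ does not divide $s_1\cdots s_P$. Hence some $P\times P$ minor of $\mathbf H_{\mathcal P}$ is nonzero in $R_N$. (The empty minor is 1.)

Take a largest nonzero minor of $\mathbf H$ whose columns include $\mathcal P$, and let $\rho\le J<L$ be its order. Add one more column $i$, which is necessarily transmitted. Let $\mathbf c$ be the vector of maximal minors of this $\rho\times(\rho+1)$ submatrix, extended by zeros. The product of any row of $\mathbf H$ with $\mathbf c$ is a determinant of order $\rho+1$. It vanishes, either because a row is repeated or by the maximality of $\rho$. Thus $\mathbf c\in\mathcal C$ and $c_i\ne0$.

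Each entry of $\mathbf c$ has weight at most the product of the $\rho$ chosen row sums. Now use $J=P+T-\kappa$ and the inequality $w\le3^{w/3}$ for integers $w\ge0$. ■

Under these assumptions, a distance of at least $\delta TN$ requires

$$E\ge3\log_3(\delta N),\qquad P\ge\frac{\log(\delta N)}{\log W}-(T-\kappa)\quad(W\ge2).\tag{3}$$

For an unpunctured code it requires much more:

$$E\ge(\delta N)^{1/(T-\kappa)}.\tag{4}$$

## III. Polynomial Distance from Logarithmic Size

A short example shows that (2) must grow exponentially in $E$, even when $T=2$ and the length is polynomial in the distance.

**Theorem 1.** *Let $N=8^k$ with $k\ge1$. Impose the checks*

$$c_{t+1}=(1+x^{8^t}+x^{2\cdot8^t})\,c_t,\qquad0\le t<k,$$

*and transmit only $c_0$ and $c_k$. The code has rate $1/2$, zero loss, $E=4k$, and $d_{\min}\ge2(4/3)^{k/2}\ge2N^{1/15}$.*

*Proof:* Let $g_k$ be the product of the $k$ trinomials. It suffices to show that $\mathrm{wt}(u)\,\mathrm{wt}(g_ku)\ge(4/3)^k$ for nonzero $u\in R_{8^k}$. We use induction, the case $k=0$ being trivial.

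The polynomial $1+x+x^2$ is a unit, so $v=(1+x+x^2)u$ is nonzero. Write $v=\sum_{i=0}^7x^iv^{(i)}(x^8)$, and suppose that $b$ of the $v^{(i)}$ are nonzero. Since $g_ku=g_{k-1}(x^8)v$, induction and the Cauchy–Schwarz inequality give

$$\mathrm{wt}(g_ku)\ge(4/3)^{k-1}\sum_{v^{(i)}\ne0}\frac1{\mathrm{wt}(v^{(i)})}\ge(4/3)^{k-1}\frac{b^2}{\mathrm{wt}(v)}.$$

If $b\ge2$, the claim follows from $\mathrm{wt}(v)\le3\,\mathrm{wt}(u)$.

If $b=1$, shift so that $v$ is supported on multiples of 8. Each run of coefficients $u_{8j-1},\dots,u_{8j+7}$ then obeys $u_i=u_{i-1}+u_{i-2}$. A nonzero run has at least five ones among its last eight positions. If $v_{8j}=1$, then run $j-1$ or run $j$ is nonzero. Hence $\mathrm{wt}(u)\ge\frac52\mathrm{wt}(v)$, and the claim follows again. ■

## IV. Outer Codes from Elliptic Curves

For linear distance we take $N$ to be a product of many small primes. The ring $R_N$ is then the group algebra of a product of small cyclic groups, and an element that involves only one or two factors is sparse. Our aim is to build a generator matrix from few such elements. The determinants below are of the kind found in the Frobenius–Stickelberger addition formula [13].

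**Lemma 2.** *Let $1\le\kappa<\ell$. Let $G=G_1\times\dots\times G_r$, $r\ge0$, where the $G_s$ are cyclic of distinct odd prime orders, and let $n=|G|$. Let $F$ be a finite field of characteristic two and size $q\ge4(r+\kappa+\ell+2)n^2$. For $1\le i\le\ell$, $1\le j\le\kappa$ and $1\le s\le r$, there are matrices $\mathbf M_j\in F[G]^{(r+1)\times(r+2)}$, row vectors $\boldsymbol\mu_{ij}\in F[G]^{r+2}$, and elements $\alpha_{is}\in F[G_s]$ with the following properties.*

*(a) Each entry of $\mathbf M_j$ and $\boldsymbol\mu_{ij}$ lies in $F$ or in one of the subrings $F[G_s]$.*

*(b) Each $\mathbf M_j$ has rank $r+1$ at every character $\chi:G\to\bar F^*$.*

*(c) Define the $\ell\times\kappa$ matrix $\boldsymbol\Gamma$ by*

$$\gamma_{ij}=\alpha_{i1}\cdots\alpha_{ir}\,\det\begin{bmatrix}\mathbf M_j\\ \boldsymbol\mu_{ij}\end{bmatrix}.\tag{5}$$

*For nonzero $\mathbf u\in F[G]^\kappa$, write $\boldsymbol\Gamma\mathbf u=\sum_{g\in G}\mathbf v(g)[g]$ with $\mathbf v(g)\in F^\ell$. Then $\mathbf v(g)\ne\mathbf 0$ for at least $(1-\kappa/\ell)n$ elements $g$.*

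*Proof:* We break the proof into five steps.

Step 1 (the curve): By Waterhouse's theorem [14, Thm. 4.1], for every odd integer $\tau$ with $|\tau|\le2\sqrt q$ there is an elliptic curve over $F$ with $q+1-\tau$ rational points. Since $4\sqrt q\ge2n$, we can choose a curve $\mathcal Y$ whose number of rational points is a multiple of $2n$. As $n$ is squarefree, we may identify $G$ with a subgroup of $\mathcal Y(F)$. Let $\pi:\mathcal Y\to\mathcal Y'=\mathcal Y/G$ be the quotient isogeny. It is defined over $F$, unramified, and Galois with group $G$.

Call a nonzero $f\in\bar F(\mathcal Y)$ a *$\chi$-function* if $f(Z+g)=\chi(g)f(Z)$ for all $g\in G$. By the normal basis theorem such functions exist for each $\chi$. Any two differ by a factor in $\bar F(\mathcal Y')^*$. The divisor of a $\chi$-function is the pullback of a degree-zero divisor on $\mathcal Y'$, which we denote $\operatorname{div}'f$. Its class depends only on $\chi$ and defines a point $a_\chi\in\mathcal Y'(\bar F)$.

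The map $\chi\mapsto a_\chi$ is a homomorphism. If $a_\chi=0$, then some $\chi$-function has no poles and is constant, so $\chi=1$. The points $a_\chi$ therefore form a group $\mathcal A$ of order $n$.

We have $|\mathcal Y(F)|\ge(\sqrt q-1)^2\ge q/4$. So $\pi(\mathcal Y(F))$ meets at least $q/(4n^2)\ge r+\kappa+\ell+2$ cosets of $\mathcal A$. Choose points

$$b'_0,\quad b_0,\dots,b_r,\quad y_1,\dots,y_\kappa,\quad z_1,\dots,z_\ell$$

of $\pi(\mathcal Y(F))$ in pairwise distinct cosets. Choose also $Z_i\in\mathcal Y(F)$ above $z_i$, and a local parameter at each $y_j$ defined over $F$.

Step 2 (the entries): Write a character as $\chi=\chi_1\cdots\chi_r$, where $\chi_s$ is trivial on all factors other than $G_s$. Put $\mathcal U=\{0\}\cup\{s:\chi_s\ne1\}$. For $s\in\mathcal U\setminus0$, put $b'_s=b_s+a_{\chi_s}$. The points $b'_s$ with $s\in\mathcal U$, together with all the $b_t$, $y_j$ and $z_i$, are distinct.

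For $s\in\mathcal U\setminus0$, let $\varphi_s$ be the unique $\chi_s$-function with

$$\operatorname{div}'\varphi_s=(b'_s)-(b_s),\qquad\varphi_s(Z_1)=1.$$

For $s\notin\mathcal U$, let $\varphi_s=1$. Set $\alpha_{is}(\chi)=\varphi_s(Z_i)$.

For $s\in\mathcal U$, the Riemann–Roch space $\mathcal L((y_j)+(b'_s))$ on $\mathcal Y'$ has dimension two, and its nonconstant members have poles at both points. Let $\psi_{js}$ be the unique nonconstant member that vanishes at $z_1$ and has leading coefficient 1 in the chosen parameter at $y_j$.

Index the rows of $\mathbf M_j(\chi)$ by $t=0,\dots,r$ and its columns by $*,0,\dots,r$. We define $\mathbf M_j(\chi)$ and $\boldsymbol\mu_{ij}(\chi)$ column by column.

- In column $*$, all entries of both equal 1.
- In column $s\in\mathcal U$, row $t$ of $\mathbf M_j(\chi)$ holds $\psi_{js}(b_t)$, and $\boldsymbol\mu_{ij}(\chi)$ holds $\psi_{js}(z_i)$.
- In column $s\notin\mathcal U$, row $s$ of $\mathbf M_j(\chi)$ holds 1, and all other entries of both are 0.

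Step 3 (descent to $F$): The entries in columns $*$ and $0$ are constants in $F$. Every other entry, and every $\alpha_{is}$, is a function $\theta$ of a single $\chi_s$. The group $G$ and all choices in Step 1 are rational over $F$, and the functions in Step 2 are uniquely specified. Hence $\theta(\sigma\circ\chi_s)=\sigma(\theta(\chi_s))$ for every $\sigma\in\operatorname{Gal}(\bar F/F)$.

It follows that the inverse Fourier coefficients $\sum_{\chi_s}\chi_s(g)^{-1}\theta(\chi_s)$, $g\in G_s$, lie in $F$. (The odd integer $|G_s|$ equals 1 in $F$.) So $\theta$ is the Fourier transform of an element of $F[G_s]$. This defines $\mathbf M_j$, $\boldsymbol\mu_{ij}$ and $\alpha_{is}$, and proves (a).

Step 4 (the kernel): To a column vector $\boldsymbol\lambda$ associate the function

$$h=\lambda_*+\sum_{s\in\mathcal U}\lambda_s\psi_{js}.$$

The functions $1$ and $\psi_{js}$ form a basis of $\mathcal L\big((y_j)+\sum_{s\in\mathcal U}(b'_s)\big)$. In the system $\mathbf M_j(\chi)\boldsymbol\lambda=\mathbf 0$, a row $t\in\mathcal U$ says that $h(b_t)=0$. A row $t\notin\mathcal U$ merely determines $\lambda_t$. The kernel is therefore isomorphic to

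$$\mathcal L\Big((y_j)+\sum_{s\in\mathcal U}\big((b'_s)-(b_s)\big)\Big).$$

This divisor has degree one, so the kernel has dimension one. This proves (b).

The maximal minors of $\mathbf M_j(\chi)$ form a nonzero kernel vector. Let $h_{j\chi}\ne0$ be its function, and put $f_{j\chi}=\varphi_1\cdots\varphi_r\cdot(h_{j\chi}\circ\pi)$. This is a $\chi$-function. Expanding (5) along the last row, and adding divisors, we obtain

$$\chi(\gamma_{ij})=f_{j\chi}(Z_i),\qquad\operatorname{div}'f_{j\chi}\ge(b_0)-(b'_0)-(y_j).\tag{6}$$

The function $f_{j\chi}$ does have poles above $y_j$. Otherwise its divisor would equal $(b_0)-(b'_0)$, giving $b_0-b'_0=a_\chi\in\mathcal A$, contrary to Step 1. Thus $f_{1\chi},\dots,f_{\kappa\chi}$ are linearly independent. Eigenspaces for distinct characters are independent, so all $\kappa n$ functions $f_{j\chi}$ are linearly independent.

Step 5 (counting zeros): For $\mathbf u\ne\mathbf 0$, the function $f=\sum_{j,\chi}\chi(u_j)f_{j\chi}$ is nonzero. By (6) it lies in $\mathcal L(\pi^*D)$, where $D=(b'_0)-(b_0)+\sum_j(y_j)$. Since $\deg\pi^*D=\kappa n$, it has at most $\kappa n$ zeros outside the support of $\pi^*D$. Fourier inversion gives

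$$v_i(g)=\sum_{j,\chi}\chi(g)^{-1}\chi(u_j)f_{j\chi}(Z_i)=f(Z_i-g).$$

The $\ell n$ points $Z_i-g$ are distinct and lie outside that support. Hence $\mathbf v(g)=\mathbf 0$ for at most $\kappa n/\ell$ elements $g$. ■

## V. Binary Concatenation

For the rest of the paper, fix integers $1\le\kappa<\ell<T$ and a number $\delta$ with

$$0<\delta<\Big(1-\frac\kappa\ell\Big)\,h_2^{-1}\Big(1-\frac\ell T\Big).\tag{7}$$

Put $\delta_0=\delta/(1-\kappa/\ell)$ and $\eta=T(1-h_2(\delta_0))-\ell>0$. Implied constants may depend on these parameters.

Let $X$ be large. Call a prime $p\in(X,2X]$ *admissible* if the order of 2 modulo $p$ is at least $\sqrt X/\log X$. A standard count shows that there are enough such primes.

**Lemma 3.** *For large $X$ there are at least $\sqrt X$ admissible primes.*

*Proof:* The integer $2^m-1$ has at most $m/\log X$ prime factors above $X$. Summing over $m<\sqrt X/\log X$ gives at most $X/\log^3X$ inadmissible primes in $(X,2X]$. That interval contains $\Omega(X/\log X)$ primes. ■

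For an odd prime $p$, let $\Phi_p\in R_p$ be the all-ones word, which is an idempotent. Let $I_p=(1+\Phi_p)R_p$ be the even-weight ideal. If 2 has order $m$ modulo $p$, then $I_p$ is a product of $(p-1)/m$ copies of $\mathbb F_{2^m}$. The next lemma is the random coding argument of [8], with constant blocks allowed as an offset.

**Lemma 4.** *For large $X$ and every admissible $p$, there is $\mathbf Q\in I_p^{T\times\ell}$ such that $\mathrm{wt}(\mathbf Q\mathbf w+\boldsymbol\epsilon)>\delta_0Tp$ for all nonzero $\mathbf w\in I_p^\ell$ and all $\boldsymbol\epsilon\in\{0,\Phi_p\}^T$.*

*Proof:* Choose $\mathbf Q$ uniformly at random. Suppose that the entries of $\mathbf w$ generate an ideal $I$ of dimension $jm$. For each $j$ there are at most $p^j2^{\ell jm}$ such vectors. The word $\mathbf Q\mathbf w+\boldsymbol\epsilon$ is uniform on $\boldsymbol\epsilon+I^T$.

Consider a uniformly chosen word of weight at most $\delta_0Tp$ in this coset, if there is one. It is determined by any window of $jm$ cyclically consecutive positions, taken in all $T$ blocks. Its entropy is at most the sum of the entropies of those bits. Averaging over the $p$ windows and using concavity bounds it by $Tjm\,h_2(\delta_0)$. So the coset has at most $2^{Tjm\,h_2(\delta_0)}$ such words.

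The probability that $\mathbf Q$ fails is therefore at most $2^T\sum_{j\ge1}(p\,2^{-\eta m})^j$. This tends to zero as $X$ grows. ■

Put $K=\lfloor\sqrt X/(6\log^2X)\rfloor$. Take distinct admissible primes $p_1,\dots,p_r,p$ with $r\le K$, and let $G_s$ have order $p_s$. Let $F=\mathbb F_{2^m}$, where $m$ is the order of 2 modulo $p$. Then $|F|\ge(2X)^{3K}$ and $n\le(2X)^K$, so Lemma 2 applies when $X$ is large.

Embed $F$ diagonally in $I_p$. The Chinese remainder theorem gives

$$F[G]\subseteq I_p[G]\subset R_p[G]\cong R_{np},$$

where the last isomorphism preserves weights. By Lemma 2(a), each $\alpha_{is}$ and each entry of $\mathbf M_j$ and $\boldsymbol\mu_{ij}$ becomes a binary polynomial of weight at most $4X^2$. The same bound holds for the entries of $\mathbf Q$.

**Lemma 5.** *In this setting, for all nonzero $\mathbf u\in I_p[G]^\kappa$ and all $\boldsymbol\epsilon\in(\Phi_pR_p[G])^T$,*

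$$\mathrm{wt}(\mathbf Q\boldsymbol\Gamma\mathbf u+\boldsymbol\epsilon)\ge\delta Tnp.$$

*Proof:* The ring $I_p[G]$ is a product of copies of $F[G]$, and $\mathbf u$ is nonzero in one of them. By Lemma 2(c), the coefficient $\mathbf w(g)\in I_p^\ell$ of $[g]$ in $\boldsymbol\Gamma\mathbf u$ is nonzero for at least $(1-\kappa/\ell)n$ elements $g$. By Lemma 4, each of these contributes weight more than $\delta_0Tp$. ■

## VI. Protographs with Linear Distance

Lemma 5 encodes only messages that are annihilated by $\Phi_p$. To encode all messages, we let each prime in turn serve as the inner prime.

**Theorem 2.** *Let $1\le\kappa<\ell<T$ and let $\delta$ satisfy (7). For infinitely many $N$ there is a punctured QC code with circulant size $N$, with $T$ transmitted columns and $L-J=\kappa$, such that:*

*(a) the loss is zero, $\dim\mathcal C'=\kappa N$, and $d_{\min}(\mathcal C')\ge\delta TN$;*

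*(b) the protograph has $O(\log^9N)$ edges, no parallel edges, and no node of degree above three;*

*(c) encoding takes $O(\log^9N)$ cyclic shifts and additions of $N$-bit blocks;*

*(d) the bound (1) satisfies $B^{1/7}\le d_{\min}(\mathcal C')\le B$.*

*Proof:* Let $X$ be large and $k=K$. Let $N=p_1\cdots p_k$ be a product of distinct admissible primes, so that $N>X^k$. Identify $R_N$ with $\mathbb F_2[G_1\times\dots\times G_k]$, and write $\Phi_s$ for the sum of the elements of $G_s$. The elements

$$e_0=\Phi_1\cdots\Phi_k,\qquad e_t=(1+\Phi_t)\Phi_{t+1}\cdots\Phi_k\quad(1\le t\le k)$$

are orthogonal idempotents with sum 1.

For $t\ge1$, let $\boldsymbol\Theta_t$ be the matrix $\mathbf Q\boldsymbol\Gamma$ of Lemma 5, with outer primes $p_1,\dots,p_{t-1}$ and inner prime $p_t$. Let $\boldsymbol\Theta_0$ be a binary $T\times\kappa$ matrix that maps every nonzero vector to a vector of weight more than $\delta_0T$. It exists because a random matrix fails with probability at most $2^{\kappa-T(1-h_2(\delta_0))}<1$. We encode $\mathbf u\in R_N^\kappa$ as

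$$\mathbf c=\sum_{t=0}^k\boldsymbol\Theta_t\,e_t\mathbf u.\tag{8}$$

Step 1 (distance): Let $\mathbf u\ne\mathbf 0$, and let $t$ be the largest index with $e_t\mathbf u\ne\mathbf 0$. If $t=0$, then more than $\delta_0T$ blocks of $\mathbf c$ are all ones, which suffices.

If $t\ge1$, then $\mathbf u=\Phi_{t+1}\cdots\Phi_k\mathbf u'$ for some $\mathbf u'$ over $\mathbb F_2[G_1\times\dots\times G_t]$ with $(1+\Phi_t)\mathbf u'\ne\mathbf 0$. The terms of (8) with index below $t$ are multiples of $\Phi_t$. Hence

$$\mathbf c=\Phi_{t+1}\cdots\Phi_k\big(\boldsymbol\Theta_t(1+\Phi_t)\mathbf u'+\boldsymbol\epsilon\big),$$

with $\boldsymbol\epsilon$ as in Lemma 5. The bracket has weight at least $\delta Tp_1\cdots p_t$, and the factor in front repeats it $p_{t+1}\cdots p_k$ times. So $\mathrm{wt}(\mathbf c)\ge\delta TN$. In particular, (8) is injective.

Step 2 (a small network): A *network* is a directed acyclic graph whose arcs carry labels in $R_N$. Each vertex other than an input holds the sum of the values of its predecessors, multiplied by the arc labels.

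We use the determinant algorithm of Mahajan and Vinay [15]. In characteristic two, it expresses a $\nu\times\nu$ determinant as the sum, over the source-to-sink paths of a layered graph, of the products of the arc labels. The graph has $\nu$ inner layers of at most $2\nu^2$ vertices each, and $O(\nu^4)$ arcs. Each label is 1 or a matrix entry, and each path uses $\nu$ matrix entries.

For each $t\ge1$, first multiply the inputs by $e_t$, one factor at a time. Then apply the $\kappa\ell$ determinants of (5), which have order $\nu\le k+1$. Then apply the $\alpha_{is}$ one at a time, and finally $\mathbf Q$. For $t=0$, apply the factors of $e_0$ and then $\boldsymbol\Theta_0$. Adding the results gives a network for (8). It has $O(k^5)$ vertices and arcs, and its labels have weight at most $4X^2$.

Step 3 (the protograph): Replace each arc by one arc for each monomial in its label. Subdivide these arcs, and replace large in-degrees and out-degrees by binary trees, labelling the added arcs 1. The network now has monomial labels, no parallel arcs, and in-degrees and out-degrees at most two. Since $X=O(k^2\log^4X)$ and $\log N>k\log X$, its size is

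$$O(k^5X^2)=O(k^9\log^8X)=O(\log^9N).$$

Create one variable node for each vertex. For each vertex other than the $\kappa$ inputs, create one check node stating its defining equation. Transmit the $T$ outputs and puncture the rest. Then $L-J=\kappa$, and the words of $\mathcal C$ correspond bijectively to the inputs $\mathbf u$. Together with Step 1, this proves (a), (b) and (c).

Step 4 (the bound): In (1), let $\mathcal S$ consist of the first input and all non-input columns. Because the network is acyclic, $\operatorname{perm}(\mathbf A_{\mathcal S\setminus i})$ is the number of directed paths from that input to vertex $i$. The sum over the outputs is positive, since (8) is injective. The factors of $e_t$ contribute at most $N$ paths, so Step 2 gives

$$B\le(k+1)\,\ell T\cdot N\cdot\big(2(k+1)^2\big)^{k+1}(4X^2)^{2k+1}\le N^{6+o(1)}.$$

Here we used $2(k+1)^2\le X$ and $X^k<N$. With (a) and (1), this proves (d) for large $X$. ■

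If parallel edges are allowed, the checks can impose the kernel of $\mathbf M_j$ directly, and no determinant has to be computed. This uses far fewer punctured columns, at the price of a small loss.

**Theorem 3.** *Let $1\le\kappa<\ell<T$ and let $\delta$ satisfy (7). Let $N_0$ be sufficiently large and $(\log N_0)^6\le W\le N_0$. For some $N\in[N_0,N_0^2]$ there is a punctured QC code with circulant size $N$, with $T$ transmitted columns, $L-J=\kappa$, and check degrees at most $W$, such that*

$$d_{\min}(\mathcal C')\ge\delta TN,\qquad P\le8T\,\frac{\log N}{\log W}.$$

*As $N_0\to\infty$, its dimension is $(\kappa-o(1))N$ and its loss is $o(N)$.*

*Proof:* Put $X=W^{2/5}$. Multiply distinct admissible primes until the product $N$ first reaches $N_0$. Lemma 3 supplies enough primes, since $\log N_0\le W^{1/6}=X^{5/12}$. We obtain $N=p_1\cdots p_r\,p\le N_0^2$ with $1\le r\le X^{5/12}\le K$.

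Use the objects of Lemma 5. The punctured variables are vectors $\boldsymbol\lambda_j\in R_N^{r+2}$ for $1\le j\le\kappa$, and blocks $w_{is}\in R_N$ for $1\le i\le\ell$ and $0\le s\le r$. The transmitted variables are $\mathbf c\in R_N^T$. The checks are

$$\mathbf M_j\boldsymbol\lambda_j=\mathbf 0,\qquad w_{i0}=\sum_j\boldsymbol\mu_{ij}\boldsymbol\lambda_j,$$

$$w_{is}=\alpha_{is}w_{i,s-1}\quad(1\le s\le r),\qquad\mathbf c=\mathbf Q\,(w_{1r},\dots,w_{\ell r})^{\mathsf T}.$$

Counting rows and columns gives $L-J=\kappa$. Since $r+1\le\log N/\log X$, we have

$$P=\kappa(r+2)+\ell(r+1)\le3T(r+1)\le8T\,\frac{\log N}{\log W}.$$

Each check has degree $O(rX^2)=O(X^{29/12})$, which is at most $X^{5/2}=W$ for large $N_0$.

Now split $R_N=\Phi_pR_N\oplus I_p[G]$. On the first summand, $\mathbf M_j$, $\boldsymbol\mu_{ij}$, $\alpha_{is}$ and $\mathbf Q$ all act as zero. There the $\boldsymbol\lambda_j$ are free and $\mathbf c=\mathbf 0$. This contributes a loss of $\kappa(r+2)N/p=o(N)$.

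The second summand is a product of fields. By Lemma 2(b), $\mathbf M_j$ has full row rank over each of them. Hence $\boldsymbol\lambda_j$ is $u_j$ times the vector of maximal minors of $\mathbf M_j$, for a unique $u_j\in I_p[G]$. By (5), $\mathbf c=\mathbf Q\boldsymbol\Gamma\mathbf u$. Lemma 5 gives the distance and shows that there is no further loss. The dimension is $\kappa N(1-1/p)$. ■

The loss in Theorem 3 is not zero, so (1) as stated does not cover these codes. Lemma 1 does cover them. By (3), their number of punctured columns is optimal up to a constant factor and the additive constant $T-\kappa$.

## VII. Evaluation at the AR4JA Rates

The AR4JA protographs of rates $1/2$, $2/3$ and $4/5$ have $T=4$, $6$ and $10$ transmitted columns, with $\kappa=T-2$. One cyclic expansion of any of them has distance at most 10 [3]. By (4), an unpunctured protograph with the same $T$ and design rate needs $\Omega(\sqrt N)$ edges to reach linear distance. Theorem 2, with $\ell=T-1$, reaches it with $O(\log^9N)$ edges. Table I lists values of $\delta$ permitted by (7).

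TABLE I
RELATIVE DISTANCE GUARANTEED BY THEOREM 2

| Code Rate | $T$ | $\kappa$ | $\ell$ | $\delta$ |
|---|---|---|---|---|
| 1/3 | 3 | 1 | 2 | 0.0306 |
| 1/2 | 4 | 2 | 3 | 0.0138 |
| 1/2 | 6 | 3 | 4 | 0.0153 |
| 2/3 | 6 | 4 | 5 | 0.0049 |
| 4/5 | 10 | 8 | 9 | 0.0014 |

For comparison, the typical relative distance quoted in [3] for the unrestricted rate-$1/2$ AR4JA ensemble is $0.015$. Six transmitted circulant blocks are thus enough to exceed that value asymptotically. The protographs constructed here are not expansions of AR4JA.

## VIII. Conclusion

The exponential dependence of the Butler–Siegel bound on the number of punctured columns cannot be removed, even for codes with linear distance and a fixed number of transmitted blocks. With zero loss, a protograph of polylogarithmic size suffices, while unpunctured protographs need polynomial size. With loss $o(N)$, the bound gives the correct order for the number of punctured columns throughout the range of Theorem 3.

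A gap remains in the number of edges. The order $\log N$ is necessary and sufficient for polynomial distance, but for linear distance we have only placed it between $\log N$ and $\log^9N$. Theorems 2 and 3 also exclude the rate $1-1/T$. Finally, they are asymptotic existence results about minimum distance, and we make no claim about practical block lengths or iterative decoding thresholds.
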